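# Variance-Adaptive Regret for Online Control of Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling an unknown linear dynamical system is a basic problem in reinforcement learning. Its optimal regret is of order $\sqrt T$ under both i.i.d. noise and bounded adversarial disturbances, but existing guarantees treat all rounds as equally noisy. We give a polynomial-time controller whose regret depends on the disturbances that actually occur. For the linear quadratic regulator with $d_u$ inputs and unknown, time-varying, possibly singular noise covariances $\Sigma_t$, its expected regret is $\tilde O\big(d_u\sqrt{\sum_t\|\Sigma_t\|_F^2}\big)$, plus a term polylogarithmic in $T$. Tracking a target of size $R$ adds $\tilde O\big(d_uR\sqrt{\sum_t\|\Sigma_t\|}\big)$. Both terms are optimal up to logarithmic factors for every nonincreasing covariance sequence, even one known to the learner. The upper bound follows from a theorem for individual disturbance sequences, which also covers partial observation and changing strongly convex costs.

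## 1 Introduction

In online control, a learner steers a system with unknown dynamics and is compared with the best linear controller. For the linear quadratic regulator (LQR) with standard Gaussian noise, the minimax regret is $\tilde\Theta(d_u\sqrt{d_xT})$, where $d_x$ and $d_u$ are the state and input dimensions (Simchowitz and Foster, 2020). A $\sqrt T$ rate remains possible under adversarial disturbances, with a factor polynomial in the dimensions and in a uniform bound on the disturbances (Simchowitz, 2020).

Real disturbances come in bursts, die out, and concentrate in a few directions that change over time. These guarantees do not improve in such cases. Yet a noiseless system can be identified by one experiment per input, so the regret should fall with the noise.

Variance-aware bandit algorithms achieve the analogous improvement, replacing $\sqrt T$ by $\sqrt{\sum_t\sigma_t^2}$ without knowing the variances. In control, noise plays two roles: it obscures the dynamics, and it creates the errors that the controller must correct. The learner must also pay for its own excitation, at a rate that depends on a noise level it cannot observe without knowing the dynamics. We therefore ask:

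> *What is the optimal regret for controlling an unknown linear system when the size and direction of the noise are unknown and change over time?*

Our contributions are the following.

- We propose Variance-Adaptive Probing and Control (`VAPC`). It sends occasional test pulses at a rate set by its own residuals, and otherwise runs a delayed online Newton method.
- We bound its expected regret on every bounded disturbance sequence $\omega_1,\dots,\omega_T$. For regulation with a fixed quadratic cost, the leading term is $d_u\max_t t^{-1/2}\|\sum_{s\le t}\omega_s\omega_s^\top\|_F$. This is at most $d_u\sqrt{\sum_t\|\omega_t\|^4}$, and it gives the optimal $d_u\sqrt{d_xT}$ for isotropic noise. To our knowledge, neither guarantee was known for an algorithm that handles both unknown dynamics and adversarial disturbances.
- We prove a matching lower bound for every nonincreasing sequence of noise covariances. Regulation is governed by the fourth powers of the noise levels, and tracking by their squares.

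**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|x\|_M^2=x^\top Mx$. The standard basis vectors are $\mathbf e_i$. Signals vanish at times $t\le0$. The symbols $\lesssim$ and $O(\cdot)$ hide factors polynomial in the constants $\kappa,1/\gamma,\beta_0,1/\mu_0$ of Section 3, and $\tilde O(\cdot)$ also hides logarithms. None of them hides a polynomial in the dimensions.

## 2 Related Work

**Adaptive LQR.** Abbasi-Yadkori and Szepesvári (2011) obtained $\tilde O(\sqrt T)$ regret. Cohen et al. (2019) and Mania et al. (2019) did so efficiently. Simchowitz and Foster (2020) found the optimal dimension dependence, and Perdomo et al. (2021) gave bounds in terms of the spectrum of a fixed Gaussian covariance. Faster rates are known under structural conditions on the dynamics (Cassel et al., 2020; Liu, 2026; Vignola et al., 2026). Our faster rates come from the noise sequence instead. Our lower bound extends the small-input-matrix construction of Cassel et al. (2020), with a hypercube of alternatives as in Simchowitz and Foster (2020).

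**Nonstochastic Control.** Agarwal et al. (2019) studied adversarial disturbances with known dynamics, and Hazan et al. (2020) obtained $T^{2/3}$ regret with unknown dynamics. We use the natural outputs and disturbance-response policies of Simchowitz et al. (2020). Foster and Simchowitz (2020) obtained polylogarithmic regret for known dynamics through online learning with delay. The closest result to ours is the $\tilde O(\sqrt T)$ bound of Simchowitz (2020). We borrow that paper's feature-based Newton preconditioner and its principle that strong convexity makes regret quadratic in the model error. Mhaisen and Iosifidis (2024) give data-dependent bounds for known dynamics, and also convert memory into delay by linearization.

**Variance-Aware Learning.** Zhou et al. (2021) treated linear bandits with known variances, and Zhang et al. (2021) treated unknown ones. Zhao et al. (2023), and Di et al. (2024) for dueling bandits, group samples into dyadic layers, substitute fitted residuals for the noise, and absorb the error of this substitution. Lemmas A.3 and A.4 use matrix versions of these devices.

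## 3 Problem Setup

The system starts at $x_1=0$ and evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+\nu_t,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, $y_t\in\mathbb R^{d_y}$, and $A,B,C$ are unknown. In round $t$ the learner sees $y_t$, chooses $u_t$, pays $c_t(y_t,u_t)$, and is then shown $c_t$. Let $\omega_t=(w_t,\nu_t)$ and $d=d_u+d_y$. The system is *fully observed* if $C=I$ and $\nu_t=0$. The learner knows $T$ and the constants below.

**Assumption 3.1.** The learner has a gain $K_0$ such that $A_0=A+BK_0C$ satisfies $\|A_0^j\|\le\kappa(1-\gamma)^j$ for all $j\ge0$. Here $\kappa\ge1$, $\gamma\in(0,1)$, and $\|B\|,\|C\|,\|K_0\|\le\kappa$.

**Assumption 3.2.** Each $c_t$ is $\mu_0$-strongly convex, has a $\beta_0$-Lipschitz gradient, and satisfies $\|\nabla c_t(0)\|\le R$.

**Assumption 3.3.** The costs and disturbances are fixed before play, $\|\omega_t\|\le W$, and $R\le W$.

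The case $R=0$ is regulation to the origin, while $R>0$ allows tracking. Write $u_t=K_0y_t+v_t$ and $G_j=CA_0^{j-1}B$. Then
$$y_t=n_t+\sum_{j\ge1}G_jv_{t-j},\qquad n_t=\nu_t+\sum_{j\ge1}CA_0^{j-1}(w_{t-j}+BK_0\nu_{t-j}).\tag{1}$$
The *natural output* $n_t$ does not depend on the learner. The benchmark class $\Pi$ consists of the policies
$$v_t^\pi=m+\sum_{j\ge0}M_jn_{t-j},\qquad\|m\|\le\kappa R,\quad\|M_j\|\le\kappa(1-\gamma)^j.$$
Any stabilizing feedback $u_t=Ky_t$ belongs to $\Pi$ for suitable $\kappa,\gamma$, with
$$M_0=K-K_0,\qquad M_j=(K-K_0)C(A+BKC)^{j-1}B(K-K_0).\tag{2}$$
Stabilizing dynamic linear controllers also have this form (Simchowitz et al., 2020). The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^Tc_t(y_t,u_t)-\inf_{\pi\in\Pi}\sum_{t=1}^Tc_t(y_t^\pi,u_t^\pi).$$

For a vector sequence $s$, define
$$S_t(s)=\sum_{i\le t}s_is_i^\top,\qquad\Gamma_t(s)=\max_{1\le i\le t}\frac{\|S_i(s)\|_F}{\sqrt i},\qquad\bar\Gamma_t(s)=\max_{1\le i\le t}\frac{\operatorname{tr}S_i(s)}{\sqrt i},$$
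with $\Gamma_0=0$. By Cauchy–Schwarz, $\Gamma_T(s)\le\bar\Gamma_T(s)\le\sqrt{\sum_t\|s_t\|^4}$.

## 4 Algorithm

### 4.1 Overview of the Algorithm

Dividing signals by $W$ and costs by $W^2$, we may take $W=1$. Let $z_t=(y_t,v_t)$ and $f_t(y,v)=c_t(y,K_0y+v)$. The function $f_t$ is $\mu$-strongly convex and $\beta$-smooth, where $\mu=\mu_0/(2\kappa)^2$ and $\beta=(2\kappa)^2\beta_0$. Set
$$D=\frac{5\kappa^5}{\gamma^2},\quad h=\Big\lceil\frac{\log(D^2dT)}\gamma\Big\rceil,\quad H=2h+1,\quad\lambda=\Big\lceil\frac{5000\,d_uh^3D^2\beta^2}{\mu^2}\Big\rceil,\quad k_0=d_u\lambda.$$
Time is split into $\bar k=\lceil T/H\rceil$ blocks of length $H$, the last possibly shorter. The middle round of block $k$ is $\tau_k=(k-1)H+h+1$.

> **Algorithm 1 (`VAPC`).** Keep $H$ copies of a pair $(\Theta,\Lambda)$, each initialized to $(0,I)$. For $k=1,\dots,\bar k$:
>
> 1. Compute $p_k$ by (4).
> 2. Draw $I_k\in\{0,\dots,d_u\}$, giving probability $p_k$ to each nonzero value. Draw an independent uniform sign $\varepsilon_k$.
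> 3. **Probing.** If $I_k\ne0$, play $v_{\tau_k}=\varepsilon_k\mathbf e_{I_k}$, and $v_t=0$ in the rest of the block.
> 4. **Control.** If $I_k=0$, play each round $t$ by (5), using copy $t\bmod H$. Update that copy by (6) at the end of round $t+h$.
> 5. Record the residuals of the block and update the estimates by (3).

Since $h<H$, each copy is updated before its next use. The time per round is polynomial in $d$ and $h$.

### 4.2 Weighted Estimation of the Impulse Response

Occasional probing goes back to Lai and Wei (1987). Here the idle rounds before a pulse let earlier inputs fade, and the random sign centers the noise. For $1\le j\le h$, we estimate the columns of $G_j$ by
$$\hat G_{k,j}\mathbf e_i=\frac1{Z_{k,i}}\sum_{l\le k}\frac{\mathbb 1\{I_l=i\}}{p_l}\,\varepsilon_l\,y_{\tau_l+j},\qquad Z_{k,i}=\sum_{l\le k}\frac{\mathbb 1\{I_l=i\}}{p_l},\tag{3}$$
with $0/0=0$. Dividing by $Z_{k,i}$, rather than by its mean $k$, makes the error vanish with the noise.

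### 4.3 Variance-Adaptive Probing Rate

For $t$ in a block $k>k_0$, the residual is $\hat n_t=y_t-\sum_{j=1}^h\hat G_{k-1,j}v_{t-j}$. In earlier blocks, set $\hat n_t=0$. Define
$$b_k=\lambda+\Gamma_{(k-1)H}(\hat n)+R\,\|S_{(k-1)H}(\hat n)\|^{1/2},\qquad p_k=\min\{1/d_u,\ b_k/k\}.\tag{4}$$
The budget $b_k$ is nondecreasing, and the first $k_0$ blocks are all probing blocks.

### 4.4 Control from Observed Histories

The controller uses the features $\phi_t=(1,y_t,\dots,y_{t-h},v_{t-1},\dots,v_{t-2h})$. By (1), every benchmark input is a fixed linear function of $\phi_t$, up to truncation. The estimated model is therefore needed only for gradients.

Let $\mathrm{clip}_D$ be Euclidean projection onto the ball of radius $D$. In a control round, set
$$v_t=\mathrm{clip}_D(\Theta\phi_t),\qquad\Theta'=\Theta-\frac{(\Theta\phi_t-v_t)\phi_t^\top\Lambda^{-1}}{\phi_t^\top\Lambda^{-1}\phi_t}.\tag{5}$$
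This is a vector form of the projection in Luo et al. (2016). Let $a_t=\nabla_yf_t(z_t)$, with $a_t=0$ for $t>T$. The copy is then replaced by $(\Theta^+,\Lambda^+)$, where
$$\hat g_t=\nabla_vf_t(z_t)+\sum_{j=1}^h\hat G_{k-1,j}^\top a_{t+j},\qquad\Lambda^+=\Lambda+\phi_t\phi_t^\top,\qquad\Theta^+=\Theta'-\frac8\mu\hat g_t\phi_t^\top(\Lambda^+)^{-1}.\tag{6}$$
Here $k$ is the block containing $t$. Handling delay by interleaved copies is due to Weinberger and Ordentlich (2002).

## 5 Main Results

### 5.1 Variance-Adaptive Regret Bound

**Theorem 5.1.** Under Assumptions 3.1–3.3, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Regret}(T)\lesssim\log^8(2dT)\,\Big(d_uV+d_uR\,\|S_T(\omega)\|^{1/2}+d_u^2d_yW^2\Big).$$
Here $V=\Gamma_T(\omega)$ if the costs are quadratic with a common Hessian, and $V=\bar\Gamma_T(\omega)$ in general.

**Corollary 5.2.** Let the system be fully observed and the costs quadratic with a common Hessian. Let $(w_t)$ be a random sequence, independent of the learner's random draws, with $\|w_t\|\le W$ and $\Sigma_t=\mathbb E[w_tw_t^\top\mid w_1,\dots,w_{t-1}]$. Then
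$$\mathbb E\,\mathrm{Regret}(T)=\tilde O\bigg(d_u\sqrt{\textstyle\sum_t\mathbb E\|\Sigma_t\|_F^2}+d_uR\sqrt{\textstyle\sum_t\mathbb E\|\Sigma_t\|}+d_u^2d_xW^2\bigg).$$
The same holds for independent $w_t\sim N(0,\Sigma_t)$ with $\max\{R^2,\operatorname{tr}\Sigma_t\}\le W_0^2$, if the algorithm uses $W=W_0(1+\sqrt{6\log T})$.

**Remark 5.3.** For $R=0$ and $\Sigma_t=\sigma_t^2I$, the leading term is $d_u\sqrt{d_x\sum_t\sigma_t^4}$. Constant variance recovers the rate of Simchowitz and Foster (2020). If $\sigma_t^2=t^{-a}$ with $a\ge0$ unknown, the dependence on $T$ is $\tilde O(T^{\max\{0,\,1/2-a\}})$. Thus the regret can be polylogarithmic while the total noise energy grows like $\sqrt T$.

**Remark 5.4.** Let $R=0$, and suppose some policy in $\Pi$ has cost at most $g\sum_t\|\omega_t\|^2$, as in $H_\infty$ control. Since $V\le W\sqrt{\sum_t\|\omega_t\|^2}$, for every $\epsilon>0$ the learner's expected cost is at most
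$$(g+\epsilon)\sum_t\|\omega_t\|^2+\tilde O\big(d_u^2(d_y+1/\epsilon)W^2\big).$$
A worst-case regret bound would leave an additive $\sqrt T$ here.

### 5.2 Lower Bound

**Theorem 5.5.** There is an absolute constant $c>0$ with the following property. Fix $d_x,d_u,T$, a number $R\ge0$, and $\Sigma_1\succeq\dots\succeq\Sigma_T\succeq0$. Let $w_t\sim N(0,\Sigma_t)$ be independent. For every learner, there are a fully observed system with $K_0=0$, $\kappa=1$, $\gamma=1/2$ and a cost $\|x-r\|^2+\|u\|^2$ with $\|r\|\le R/2$ such that
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,d_u\Big(\max_t\sqrt t\,\|\Sigma_t\|_F+R\max_t\sqrt{t\|\Sigma_t\|}\Big)-2\big(d_u^2\operatorname{tr}\Sigma_1+R^2\big).$$
This holds even if the learner knows $A$, the cost, and all the covariances.

**Remark 5.6.** Nonnegative numbers satisfy $\sum_{t\le T}q_t\le(1+\log T)\max_t tq_t$. Hence Theorem 5.5 matches both leading terms of Corollary 5.2 up to logarithms, separately for each nonincreasing sequence. Isotropic covariances can always be sorted, so no bound that ignores the order of the variances has a substantially smaller leading term. We do not claim optimality for each individual non-monotone sequence.

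### 5.3 Proof Sketch of Theorem 5.1

Strong convexity bounds the regret by the cost of probing plus $\sum_t\|\hat g_t-g_t\|^2$, where $g_t$ is the gradient under the true model. It also leaves a negative term, which lets us evaluate this error along the benchmark's trajectory. That trajectory is deterministic, so only the second-moment matrix $P_k$ of the estimation error matters.

Next, we replace the noise in $P_k$ by the residuals. The replacement error is a small multiple of the earlier matrices $P_l$, and an induction absorbs it. Splitting the blocks into dyadic layers of $b_k$ then gives, up to logarithms and lower-order terms,
$$\|P_k\|_F\lesssim d_u/\sqrt k,\qquad R^2\|P_k\|\lesssim d_u\,\mathbb E b_{\bar k}/k.$$
The first bound controls gradients caused by disturbances, and the second controls gradients caused by the target. Finally, we show that $\mathbb Eb_{\bar k}$ is not much larger than the budget computed from the true noise. Appendix A gives the full proof.

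## 6 Conclusion

We determined how the regret of controlling an unknown linear system scales with time-varying, anisotropic noise, up to logarithmic factors and an additive term. One efficient algorithm attains this rate on stochastic and adversarial sequences. The guarantee is in expectation and requires oblivious disturbances, a stabilizing gain, and known bounds $W$ and $R$. We have not optimized the logarithms or the additive term.

## A Proof of Theorem 5.1

We take $W=1$, so $R\le1$. The benchmark costs are deterministic, so it suffices to bound the expected regret $\mathrm{Reg}(\pi)$ against each fixed $\pi\in\Pi$. Let $z_t^*=(y_t^*,v_t^*)$ be its trajectory.

Put $\zeta=D^2(1-\gamma)^h\le1/(dT)$, and note that $e^h\ge25dT$. The assumptions and the clipping give
$$\|G_j\|\le\kappa^3(1-\gamma)^{j-1},\qquad\|n_t\|\le3\kappa^4/\gamma,\qquad\|v_t^*\|\le D-1,\qquad\|v_t\|\le D.$$
Hence $z_t$, $z_t^*$ and the gradients of $f_t$ at these points have norm $O(1)$. The truncated noise $\tilde n_t=y_t-\sum_{j=1}^hG_jv_{t-j}$ satisfies $\|\tilde n_t-n_t\|\le\zeta$.

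Let $\mathcal C$ be the set of control rounds and $N$ the number of probing blocks. Define
$$g_t=\nabla_vf_t(z_t)+\sum_{j=1}^hG_j^\top a_{t+j},\qquad\mathcal E=\sum_{t\in\mathcal C}\|\hat g_t-g_t\|^2,\qquad\mathcal D=\sum_{t\le T}\|z_t-z_t^*\|^2.$$

**Lemma A.1.** On every realization, $\mathrm{Reg}(\pi)\le\frac{12}\mu\mathcal E-\frac\mu4\mathcal D+O(hN+h^3d)$.

The other lemmas concern estimation. Unless stated otherwise, $k$ ranges over $k_0\le k<\bar k$ and $j$ over $1\le j\le h$. Let $\hat N_l=\sum_{t\in\text{block }l}\hat n_t\hat n_t^\top$, and set
$$\Delta_{k,j}=\hat G_{k,j}-G_j,\qquad P_k=\mathbb E\sum_j\Delta_{k,j}\Delta_{k,j}^\top,\qquad U_k=\mathbb E\sum_{l\le k}\frac{\hat N_l}{b_l},\qquad\bar b=\mathbb E\,b_{\bar k}.$$

**Lemma A.2.** With probability at least $1-1/T$, we have $\sum_j\|\Delta_{k,j}\|_F^2\le\mu^2/(192h\beta^2)$ for all $k$.

**Lemma A.3.** $kP_k\preceq24d_uU_k+O(d_u^2h)\,I$.

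**Lemma A.4.** $\|U_k\|_F\lesssim h^{3/2}\sqrt k$ and $R^2\|U_k\|\lesssim\bar b$.

**Lemma A.5.** $\bar b\lesssim\Gamma_T(\omega)+R\|S_T(\omega)\|^{1/2}+h^4d_ud_y$.

*Proof of Theorem 5.1.* Let $a_t^*=\nabla_yf_t(z_t^*)$, with $a_t^*=0$ for $t>T$, and put
$$\mathcal E^*=\sum_k\ \sum_{t\in\text{block }k+1}\Big\|\sum_j\Delta_{k,j}^\top a_{t+j}^*\Big\|^2.$$
Control rounds occur only after block $k_0$. By smoothness, $\sum_t\sum_j\|a_{t+j}-a^*_{t+j}\|^2\le h\beta^2\mathcal D$. On the event of Lemma A.2, Cauchy–Schwarz therefore gives $\mathcal E\le2\mathcal E^*+\mu^2\mathcal D/96$. Off that event, $\mathrm{Reg}(\pi)=O(T)$. Also, $\mathbb EN=d_u\sum_{l\le\bar k}\mathbb Ep_l\lesssim hd_u\bar b$. Lemma A.1 now yields
$$\mathbb E\,\mathrm{Reg}(\pi)\lesssim\mathbb E\,\mathcal E^*+h^2d_u\bar b+h^3d.\tag{7}$$

Since $a^*$ is deterministic, Cauchy–Schwarz over $j$ gives
$$\mathbb E\,\mathcal E^*\le h^2\sum_k\ \sum_{kH<t\le(k+2)H}\|a_t^*\|_{P_k}^2.\tag{8}$$
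Write $z^*=z'+z''$, where $z'$ is the response to the disturbances and $z''$ the response to the offset $m$. Let $a_t''=\nabla_yf_t(z_t'')$ and $a_t'=a_t^*-a_t''$, both zero for $t>T$. Then $\|a_t''\|\lesssim R$ and $\|a_t'\|\le\beta\|z_t'\|$. With a common Hessian, $a_t'$ is moreover a fixed linear function of $z_t'$. In either case Lemma E.1 gives $\Gamma_T(a')\lesssim V$. By Lemmas A.3 and A.4,
$$\|a_t^*\|_{P_k}^2\lesssim\frac1k\Big(d_u\|a_t'\|_{U_k}^2+d_u\bar b+d_u^2h\Big).$$
The last two terms contribute $O(h^4d_u\bar b+h^5d_u^2)$ to (8).

For the first term, group the indices by $2^q\le k<2^{q+1}$. Let $k'$ be the largest index in a group and $t'=\min\{T,(k'+2)H\}$. We have $U_k\preceq U_{k'}$, and each $t$ occurs for at most two values of $k$. Hence
$$\sum_{k\text{ in group}}\frac1k\sum_{kH<t\le(k+2)H}\|a_t'\|^2_{U_k}\le2^{1-q}\|U_{k'}\|_F\,\|S_{t'}(a')\|_F\lesssim2^{-q}\cdot h^{3/2}2^{q/2}\cdot\sqrt{h2^q}\,V=h^2V.$$
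There are $O(h)$ groups, so $\mathbb E\,\mathcal E^*\lesssim h^5d_uV+h^4d_u\bar b+h^5d_u^2$. Substitute this and Lemma A.5 into (7), use $h\lesssim\log(2dT)$, and undo the scaling by $W$. ∎

## B Proof of Lemmas in Appendix A

### B.1 Proof of Lemma A.1

Let $\bar v_t=m+\sum_{j=0}^hM_j\tilde n_{t-j}$. Then $\bar v_t=\Theta^*\phi_t$ for a fixed matrix with $\|\Theta^*\|=O(1)$, so $\|\Theta^*\|_F^2=O(d_u)$. Summing the two geometric tails gives
$$\|\bar v_t-v_t^*\|\le(3\kappa^5+D\kappa^4)\gamma^{-2}(1-\gamma)^h\le\zeta.$$
In particular, $\|\bar v_t\|\le D$. Put $\delta_t=v_t-\bar v_t$.

By (1), $y_t-y_t^*=\sum_{j\ge1}G_j(v_{t-j}-v_{t-j}^*)$. Strong convexity and an exchange of sums give
$$\begin{aligned}\mathrm{Reg}(\pi)&\le\sum_{t\le T}\Big\langle\nabla_vf_t(z_t)+\sum_{j\ge1}G_j^\top a_{t+j},\ v_t-v_t^*\Big\rangle-\frac\mu2\mathcal D\\&\le\sum_{t\in\mathcal C}\langle g_t,\delta_t\rangle-\frac\mu2\mathcal D+O(hN+1).\end{aligned}\tag{9}$$
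The second line charges $O(1)$ to each probing round and $O(\zeta)$ to the truncations in each control round.

For matrices, write $\|X\|_\Lambda^2=\operatorname{tr}(X\Lambda X^\top)$. In a control round, $\Theta'\phi_t=v_t$, and
$$\operatorname{tr}\big((\Theta-\Theta')\Lambda(\Theta'-\Theta^*)^\top\big)=\frac{\langle\Theta\phi_t-v_t,\ v_t-\bar v_t\rangle}{\phi_t^\top\Lambda^{-1}\phi_t}\ge0,$$
because $v_t$ is the projection of $\Theta\phi_t$ onto a ball containing $\bar v_t$. Thus $\|\Theta'-\Theta^*\|_\Lambda\le\|\Theta-\Theta^*\|_\Lambda$.

Let $\alpha=\mu/8$ and $s_t=\phi_t^\top(\Lambda^+)^{-1}\phi_t\le1$. Expanding (6),
$$\|\Theta^+-\Theta^*\|_{\Lambda^+}^2\le\|\Theta-\Theta^*\|_\Lambda^2+\|\delta_t\|^2-\frac2\alpha\langle\hat g_t,\delta_t\rangle+\frac{s_t}{\alpha^2}\|\hat g_t\|^2.$$
Updates due after round $T$ are performed only in the analysis. The features have dimension at most $2hd$ and squared norm $O(h)$, so Lemma E.2 gives $\sum s_t=O(h^2d)$ for each copy. Telescope, sum over the $H$ copies, and use $s_t\|\hat g_t\|^2\le2\|\hat g_t-g_t\|^2+O(s_t)$. This gives
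$$\sum_{t\in\mathcal C}\langle\hat g_t,\delta_t\rangle\le\frac\alpha2\sum_{t\in\mathcal C}\|\delta_t\|^2+\frac{\mathcal E}\alpha+O(h^3d).$$
Finally, $\langle g_t-\hat g_t,\delta_t\rangle\le\frac1{2\alpha}\|g_t-\hat g_t\|^2+\frac\alpha2\|\delta_t\|^2$ and $\sum_t\|\delta_t\|^2\le2\mathcal D+2$. Substituting into (9) proves the lemma. ∎

### B.2 Proof of Lemma A.2

For $t=\tau_l+j$, let
$$\eta_{l,j}=n_t+\sum_{s\le(l-1)H}G_{t-s}v_s.$$
This vector and $p_l$ are determined by the draws before block $l$. All lags in the sum exceed $h$, so $\|\eta_{l,j}-n_t\|\le\zeta$ and $\|\eta_{l,j}\|\le D$.

When $I_l=i$, we have $y_t=\varepsilon_lG_j\mathbf e_i+\eta_{l,j}$. Thus, if $Z_{k,i}>0$,
$$\Delta_{k,j}\mathbf e_i=\frac{X_{k,i,j}}{Z_{k,i}},\qquad X_{k,i,j}=\sum_{l\le k}\frac{\mathbb 1\{I_l=i\}}{p_l}\varepsilon_l\eta_{l,j},\tag{10}$$
and $X_{k,i,j}$ is a martingale in $k$. Every column of $\Delta_{k,j}$ has norm at most $D$, including when $Z_{k,i}=0$.

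Fix $i$ and $k\ge k_0$. For $l\le k$ we have $1/p_l=\max\{d_u,l/b_l\}\le k/\lambda$. The summands of $Z_{k,i}$ are nonnegative, with conditional mean $1$ and conditional second moment at most $k/\lambda$. Use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and a Chernoff bound with parameter $\lambda/(2k)$:
$$\mathbb P(Z_{k,i}<k/2)\le e^{-\lambda/8}\le e^{-2h}.\tag{11}$$

The stacked martingale $X_{k,i}=(X_{k,i,j})_j$ has increments of norm at most $\sqrt hDk/\lambda$. Their conditional second moments sum to at most $hD^2k^2/\lambda$. With $\theta=\mu/(28\beta hD\sqrt{d_u})\le1$, Lemma E.3 gives
$$\mathbb P\big(\|X_{k,i}\|>\theta\sqrt hDk\big)\le2e^{-\theta^2\lambda/3}\le2e^{-2h}.$$
The union of these events over $i$ and $k$ has probability at most $3d_uTe^{-2h}\le1/T$. Outside it, $\sum_j\|\Delta_{k,j}\|_F^2\le4d_u\theta^2hD^2\le\mu^2/(192h\beta^2)$. ∎

### B.3 Proof of Lemma A.3

Martingale increments are uncorrelated, so $\mathbb E[X_{k,i,j}X_{k,i,j}^\top]=\mathbb E\sum_{l\le k}p_l^{-1}\eta_{l,j}\eta_{l,j}^\top$. By (10) and (11),
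$$kP_k\preceq\frac{4d_u}k\,\mathbb E\sum_{l\le k}\frac1{p_l}\sum_j\eta_{l,j}\eta_{l,j}^\top+O(h)I.$$
We have $1/p_l\le d_u+\mathbb 1\{l>k_0\}\,l/b_l$. The term $d_u$ contributes at most $4d_u^2hD^2I$.

For $l>k_0$ and $t=\tau_l+j$, the definition of the residual gives
$$\eta_{l,j}=\hat n_t+\sum_{j'=1}^h\Delta_{l-1,j'}v_{t-j'}+(\eta_{l,j}-\tilde n_t).$$
The last term has norm at most $2\zeta$. Applying Cauchy–Schwarz in each direction,
$$\eta_{l,j}\eta_{l,j}^\top\preceq3\hat n_t\hat n_t^\top+3hD^2\sum_{j'}\Delta_{l-1,j'}\Delta_{l-1,j'}^\top+12\zeta^2I.$$
Use $l\le k$ on the first term and $b_l\ge\lambda$ on the others. For some $c_1=O(1)$ independent of $k$, and $Q_k=12d_uU_k+c_1d_u^2hI$, we obtain
$$kP_k\preceq Q_k+\frac{12d_uh^2D^2}{\lambda k}\sum_{l=k_0+1}^klP_{l-1}\preceq Q_k+\frac1{2k}\sum_{l=k_0}^{k-1}lP_l.$$
The second step uses $l\le2(l-1)$ and $\lambda\ge48d_uh^2D^2$. Since $Q_k$ is nondecreasing in the semidefinite order, induction gives $kP_k\preceq2Q_k$. ∎

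### B.4 Proof of Lemma A.4

We argue on each realization. The column bound after (10) gives $\|\hat n_t\|^2\lesssim h^2d_u$. Hence $\operatorname{tr}\hat N_l\lesssim\lambda$ and $\lambda\le b_l\lesssim\lambda\sqrt T$. So only $O(h)$ of the layers
$$\Psi_q=\{l\le k:2^q\le b_l<2^{q+1}\}$$
are nonempty.

Let $l'$ be the last block of such a layer, and let $S=S_{(l'-1)H}(\hat n)$. Then
$$\sum_{l\in\Psi_q}\frac{\hat N_l}{b_l}\preceq2^{-q}(S+\hat N_{l'}).$$
By (4), $\|S\|_F\le\sqrt{kH}\,2^{q+1}$ and $R^2\|S\|\le4^{q+1}$. Also $2^{-q}\operatorname{tr}\hat N_{l'}=O(1)$. The layer's sum therefore has Frobenius norm $O(\sqrt{kh})$, and $R^2$ times its operator norm is $O(2^q)$. Sum over the layers, note that $2^q\le b_{\bar k}$ for each, and take expectations. ∎

### B.5 Proof of Lemma A.5

Let $\xi_t=\hat n_t-n_t$ after block $k_0$, and $\xi_t=0$ before. Then $S_t(\hat n)\preceq2S_t(n)+2S_t(\xi)$. By (4) and Lemma E.1,
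$$\bar b\lesssim\lambda+\Gamma_T(\omega)+R\|S_T(\omega)\|^{1/2}+\sum_t\frac{\mathbb E\|\xi_t\|^2}{\sqrt t}+\Big(R^2\sum_t\mathbb E\|\xi_t\|^2\Big)^{1/2}.\tag{12}$$
For $t$ in block $k+1$, we have $\mathbb E\|\xi_t\|^2\le2\zeta^2+2hD^2\operatorname{tr}P_k$.

Use Lemmas A.3 and A.4 with $\operatorname{tr}U_k\le\sqrt{d_y}\|U_k\|_F$ and $k_0\ge d_u^2$:
$$\sum_t\frac{\mathbb E\|\xi_t\|^2}{\sqrt t}\lesssim1+h^{3/2}\sum_k\Big(\frac{d_u\sqrt{d_y}\,h^{3/2}}k+\frac{d_u^2d_yh}{k^{3/2}}\Big)\lesssim h^4d_ud_y.$$
Use them again with $\operatorname{tr}U_k\le d_y\|U_k\|$ and $\bar b\ge\lambda\ge d_uh$:
$$R^2\sum_t\mathbb E\|\xi_t\|^2\lesssim1+h^2\sum_k\frac{d_ud_y\bar b+d_u^2d_yh}k\lesssim h^3d_ud_y\bar b.$$
Since $\bar b$ is finite, Young's inequality moves the last term of (12) to the left, at an additive cost of $O(h^3d_ud_y)$. ∎

## C Proof of Corollary 5.2

In both cases, $\mathbb E\|w_t\|^4\le3W^2\,\mathbb E\operatorname{tr}\Sigma_t$. So the martingale $Y_t=S_t(w)-\sum_{s\le t}\Sigma_s$ satisfies
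$$\mathbb E\|Y_t\|_F^2\le3W^2\sum_{s\le t}\mathbb E\operatorname{tr}\Sigma_s\le3tW^4.$$
Doob's inequality on dyadic intervals gives $\mathbb E\max_t\|Y_t\|_F^2/t\le24W^4(1+\log_2T)$. By Cauchy–Schwarz,
$$\mathbb E\,\Gamma_T(w)\le\sqrt{\textstyle\sum_t\mathbb E\|\Sigma_t\|_F^2}+\tilde O(W^2).$$
With $V_1=\sum_t\mathbb E\|\Sigma_t\|$, we also have
$$\mathbb E\|S_T(w)\|\le V_1+\sqrt{3W^2d_xV_1}\le2V_1+d_xW^2.$$
For bounded noise, condition on $(w_t)$, apply Theorem 5.1, and use these two bounds.

For Gaussian noise, concentration of the norm gives $\mathbb P(\max_t\|w_t\|>W)\le T^{-2}$. Outside this event, Theorem 5.1 applies. On every realization $\|v_t\|\le DW$, so the regret is $O(TW^2+\sum_t\|w_t\|^2)$. By Cauchy–Schwarz, the event contributes $O(W^2)$ in expectation. ∎

## D Proof of Theorem 5.5

We use one construction for each term.

- **Regulation.** Let $\tau$ maximize $\sqrt t\|\Sigma_t\|_F$. Set $\Sigma=\Sigma_\tau$, $L=\sqrt\tau\|\Sigma\|_F$, $A=I/2$, $r=0$ and $\psi_t=\frac23x_t$.
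- **Tracking.** Let $\tau$ maximize $t\|\Sigma_t\|$, and let $e$ be a top unit eigenvector of $\Sigma_\tau$. Set $\Sigma=\|\Sigma_\tau\|ee^\top$, $r=Re/2$, $L=\|r\|\sqrt{\tau\|\Sigma\|}$, $A=0$ and $\psi_t=-r$.

In both cases, $\Sigma_t\succeq\Sigma$ for $t\le\tau$. It suffices to show in each case that some $B$ gives
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{d_uL}{20000}-2\big(d_u^2\operatorname{tr}\Sigma_1+R^2\big).\tag{13}$$
If $L\le2d_u\operatorname{tr}\Sigma_1$, take $B=0$. The regret is then nonnegative and (13) holds. So assume $L>2d_u\operatorname{tr}\Sigma_1$. For regulation, this implies $\tau\ge4$.

Choose coordinates in which $\Sigma=\operatorname{diag}(s_1,\dots,s_{d_x})$. Draw $\Xi$ uniformly from $\{\pm1\}^{d_x\times d_u}$, and set
$$B=\rho\,\Sigma^{1/2}\Xi,\qquad\rho^2=\frac1{100L}.$$
Then $\|B\|^2\le\rho^2d_u\operatorname{tr}\Sigma\le1/200$. Expectations now include $\Xi$. We may assume the inputs are square integrable, since otherwise the expected regret is infinite.

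**Step 1: regret controls the distance to the optimal input.** We show that there are inputs $u_t^\circ$ and a matrix $0\preceq E\preceq I/100$, depending on $B$, such that
$$-B^\top\psi_t=(I+E)u_t^\circ,\qquad\mathbb E\,\mathrm{Regret}(T)\ge\frac12\,\mathbb E\sum_{t\le T}\|u_t-u_t^\circ\|^2-2\operatorname{tr}\Sigma_1-2R^2.\tag{14}$$

For tracking, let $u_t^\circ=m=(I+B^\top B)^{-1}B^\top r$ and $E=B^\top B$. This constant policy is in $\Pi$. Completing the square, the expected regret against it is at least
$$\mathbb E\Big[\sum_{t<T}\|u_t-m\|^2+\|u_T\|^2-\|m\|^2\Big].$$
Now use $\|u_T\|^2\ge\frac12\|u_T-m\|^2-\|m\|^2$ and $\|m\|\le R$.

For regulation, the Riccati equation decouples along the singular vectors of $B$. Its solution is $P=p(BB^\top)$, where $p(s)\in[1,4/3]$ solves $p=1+p/(4(1+sp))$. With $\chi(s)=1/p(s)+s\ge3/4$, the optimal gain is $K=-\frac12\chi(B^\top B)^{-1}B^\top$.

Let $u_t^\circ=Kx_t$ and $E=\frac43\chi(B^\top B)-I$. The scalar equation gives
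$$s=\frac{\chi(4\chi-3)}{4\chi+1}\ge\frac3{16}(4\chi-3),$$
so $0\preceq E\preceq2\|B\|^2I$. The matrix $A+BK$ is symmetric with eigenvalues $1/(2(1+sp))\le1/2$. By (2), this feedback is in $\Pi$.

Let $x_t^*$ be its state. Summing the identity
$$\|x\|^2+\|u\|^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_{I+B^\top PB}^2$$
along both trajectories shows that the expected regret is at least
$$\mathbb E\Big[\sum_{t\le T}\|u_t-u_t^\circ\|^2-\|x_{T+1}^*\|_P^2-2\|x_{T+1}-x_{T+1}^*\|_P^2\Big].$$
Since $\|A+BK\|\le1/2$, we have $\mathbb E\|x_{T+1}^*\|^2\le\frac43\operatorname{tr}\Sigma_1$ and $\|x_{T+1}-x_{T+1}^*\|^2\le\frac43\|B\|^2\sum_t\|u_t-u_t^\circ\|^2$. With $P\preceq\frac43I$, this proves (14).

Define
$$\mathcal A=\mathbb E\sum_{t\le\tau}\|u_t-u_t^\circ\|^2,\qquad\mathcal U=\mathbb E\sum_{t\le\tau}\|u_t\|^2.$$
By (14), it remains to prove $\mathcal A\ge10^{-4}d_uL$.

**Step 2: large inputs are costly.** By (14), $\|u_t^\circ\|\le\|B^\top\psi_t\|$. For tracking, $\sum_{t\le\tau}\|B^\top\psi_t\|^2=d_uL/100$.

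For regulation, $x_t=n_t+\sum_{j\ge1}2^{1-j}Bu_{t-j}$, and $n_t$ is independent of $\Xi$. The choice of $\tau$ gives $\|\Sigma_t\|_F\le L/\sqrt t$, so
$$\mathbb E\sum_{t\le\tau}\|B^\top n_t\|^2\le\frac43\rho^2d_u\sum_{t\le\tau}\operatorname{tr}(\Sigma\Sigma_t)\le\frac83\rho^2d_uL^2.$$
Also, $\mathbb E\sum_{t\le\tau}\|B^\top(x_t-n_t)\|^2\le4\cdot200^{-2}\,\mathcal U$.

In both cases, then, $\mathbb E\sum_{t\le\tau}\|u_t^\circ\|^2\le0.03\,d_uL+10^{-4}\,\mathcal U$. Hence
$$\mathcal U\le2\mathcal A+0.06\,d_uL+2\cdot10^{-4}\,\mathcal U.$$
If $\mathcal U\ge d_uL$, this gives $\mathcal A\ge0.4\,d_uL$.

**Step 3: small inputs leave $B$ uncertain.** Suppose $\mathcal U<d_uL$. For $t\le\tau$, write $w_t=w_t'+w_t''$ with independent $w_t'\sim N(0,\Sigma)$ and $w_t''\sim N(0,\Sigma_t-\Sigma)$. Let $\mathcal H_t$ be generated by the learner's random seed, all the $w''$, and $x_1,\dots,x_t$.

Given this side information, the transition from round $t$ reveals $\rho\langle\Xi_l,u_t\rangle$ plus an independent standard Gaussian, for each row $\Xi_l$ with $s_l>0$. The likelihood factors over the rows, so they are independent given $\mathcal H_t$. Since $u_t$ and $\psi_t$ are $\mathcal H_t$-measurable,
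$$\mathcal B:=\mathbb E\sum_{t\le\tau}\|u_t+B^\top\psi_t\|^2\ge\rho^2\sum_{t\le\tau}\sum_{l,i}s_l\,\mathbb E\big[\psi_{t,l}^2\operatorname{Var}(\Xi_{li}\mid\mathcal H_t)\big].\tag{15}$$

For a uniform sign, the expected posterior variance is at least one minus the total variation distance between the two conditional laws of the data. Flipping $\Xi_{li}$ contributes Kullback–Leibler divergence at most $2\rho^2u_{t,i}^2$ in round $t$. By convexity and Pinsker's inequality, that distance is at most $\rho\,(\mathbb E\sum_{t\le\tau}u_{t,i}^2)^{1/2}$. Therefore
$$\sum_i\mathbb E\operatorname{Var}(\Xi_{li}\mid\mathcal H_t)\ge d_u-\rho\sqrt{d_u\mathcal U}\ge0.9\,d_u.$$

For tracking, (15) now gives $\mathcal B\ge0.009\,d_uL$.

For regulation and $2\le t\le\tau$, the coordinate $x_{t,l}$ contains an independent $N(0,s_l)$ summand. Hence $\mathbb P(\psi_{t,l}^2<s_l/9)\le0.4$. The posterior variances lie in $[0,1]$, so
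$$\mathcal B\ge\rho^2(\tau-1)\sum_l\frac{s_l^2}9(0.9-0.4)\,d_u\ge\frac{d_uL}{2400}.$$

Finally, (14) gives $u_t+B^\top\psi_t=(I+E)(u_t-u_t^\circ)-Eu_t$, so $\sqrt{\mathcal B}\le1.01\sqrt{\mathcal A}+0.01\sqrt{\mathcal U}$. In both cases it follows that $\mathcal A\ge10^{-4}d_uL$. Thus (13) holds on average over $\Xi$, and hence for some $B$. ∎

## E Auxiliary Lemmas

**Lemma E.1.** Let $s_t'=\sum_{j\ge0}F_js_{t-j}$ and $F=\sum_j\|F_j\|$. For every $t$, the trace, Frobenius norm and operator norm of $S_t(s')$ are at most $F^2$ times those of $S_t(s)$.

*Proof.* The square roots of these quantities for $s$ are the Schatten $2$-, $4$- and $\infty$-norms of $X=[s_1,\dots,s_t]$. The corresponding matrix for $s'$ is $\sum_jF_jXJ^j$, where $J$ is a shift matrix with $\|J\|\le1$. Apply the triangle inequality. ∎

**Lemma E.2** (Hazan et al., 2007). If $\phi_1,\dots,\phi_n\in\mathbb R^p$ and $\Lambda_t=I+\sum_{s\le t}\phi_s\phi_s^\top$, then
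$$\sum_{t\le n}\phi_t^\top\Lambda_t^{-1}\phi_t\le p\log\big(1+n\max_t\|\phi_t\|^2\big).$$

**Lemma E.3** (Pinelis, 1994, Theorem 3.4, in Bernstein form). Let $X$ be a finite sum of martingale differences in a Euclidean space. Suppose that almost surely each has norm at most $a$, and the conditional second moments of their norms sum to at most $v$. Then, for every $r>0$,
$$\mathbb P(\|X\|\ge r)\le2\exp\Big(-\frac{r^2}{2v+2ar/3}\Big).$$
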